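# The Average Pivot Cost of Online Equality Propagation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A simplex-based decision procedure must find, after each assertion, every equality that its inequalities imply. The classical average-case analyses of the simplex method do not cover this task, since they assume data in general position, where no such equality exists. We give a deterministic online procedure with complete equality propagation and bound its cost for an arbitrary list of linear expressions in $d$ variables, taken in a fixed order. The average is over the directions of the earlier inequalities, restricted to those that leave the earlier input satisfiable with a given affine hull. An assertion then costs on average at most $d$ pivots, plus three for each independent equality it creates. Apart from pivots made while the new row contains an unrestricted variable, the average cost is also at most twice the average number of literals in the resulting certificates. No online procedure that keeps one slack variable per literal and reads conflicts from a tableau row can replace $d$ by a number below $d/2$.

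## 1 Introduction

An arithmetic solver inside a theorem prover receives one literal at a time. The procedure of Rueß and Shankar [13] does three things in response:

1. It restores a feasible tableau, or reports a row that explains the conflict.
2. It finds all slack variables that are now forced to be zero.
3. It records these variables in a *zero-tableau*, from which proofs can be read.

They choose the simplex method for its polynomial average behaviour, and they design the second step to avoid pivoting. But on the inputs of the classical average-case theorems the zero-tableau is always empty. We therefore ask how many pivots equality propagation needs, on average, for inputs that actually have implicit equalities.

We fix arbitrary expressions and vary only the *phases* (directions) of the inequalities, as a propositional search does. This preserves sparsity and all linear dependencies. Most choices of phases may be unsatisfiable, so we condition on the earlier input being satisfiable, and even on its affine hull.

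Under this average, we show that feasibility costs at most $d$ pivots per assertion and that propagation costs at most three pivots per new independent equality (Theorem 2). A certificate found under one choice of phases pays for the pivots made at the same basis under all other choices. As a consequence, an exhaustive backtracking search in a fixed order makes at most $4d$ pivots per assertion, amortized over its tree, whatever the expressions are. These bounds are for a new pivoting procedure. We make no claim about the rule used in [13], or about the worst case of a single assertion.

**Related Work** Adler [1] and Haimovich [10] proved that a parametric simplex path has linear expected length when inequalities are reversed at random. Quadratic bounds for complete algorithms followed [2, 3, 16]. These results assume nondegeneracy. We take from them the constraint-by-constraint use of the Gass–Saaty rule [8], the lexicographic objective, and the observation that a basis and a breakpoint determine the phases. For expressions in general position, our bound of $d$ is essentially the one in [1, 10].

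Perturbing the data into general position does not give our conditional bound. The expressions $x_i-x_j$ divide space into $d!$ regions, while a generic translation of these hyperplanes has at least $d^{d-2}$. Transferring an average from the second family to the first loses an exponential factor, and the implicit equalities disappear.

Spielman and Teng [14, §6.3] note that smoothed analysis also excludes degeneracy, and the recent analysis in [4] perturbs the bounds at random. The results in [5, 12] limit the pivots needed to leave one degenerate vertex. A recent preprint [19] announces a strongly polynomial algorithm for linear programming, with an operation count of high degree.

Implicit equalities are detected incrementally by Stuckey [15] and, through a lexicographic solved form, by Van Hentenryck and Graf [17]. Our tableaux satisfy a lexicographic condition of the latter kind. Bromberger and Weidenbach [6] obtain equalities from the conflicts of a system made strict, and Dutertre and de Moura [7] represent strictness by an infinitesimal. We use one infinitesimal per literal, the newest being the largest. The resulting bases are a form of no-broken-circuit sets, whose correspondence with the regions of an arrangement is well known [9, 18].

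What is new here is a propagation step that preserves the uniform distribution on regions, together with the charging of pivots to certificates. We know of no published average-case pivot bound for equality propagation.

## 2 Preliminaries

Let $a_1,\dots,a_m$ be affine expressions with rational coefficients in the *unrestricted* variables $x_1,\dots,x_d$. The $i$th input is either $\sigma_i a_i\ge 0$, with phase $\sigma_i=\pm1$, or $a_i=0$, for which the procedure chooses a phase. In both cases the *slack variable* $w_i$ stands for $\sigma_i a_i$. Disequalities and strict inequalities are added in Section 7.

A *flat* is $\mathbb R^d$ or a nonempty intersection of hyperplanes $a_i=0$. The *hull* of a satisfiable input is the affine hull of its solutions, and it is a flat. Given a flat $L$, let $E$ index the expressions processed so far that do not vanish identically on $L$. A *cell* of $L$ is a vector $\sigma\in\{\pm1\}^E$ such that some point of $L$ has $\sigma_i a_i>0$ for all $i\in E$. A satisfiable input determines its hull and a cell of that hull.

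As in [13], a *zero-tableau* is a sequence of identities $w=e$ among slack variables, without constant terms, in which each variable with a positive coefficient in $e$ either occurs in an earlier entry or is the slack of an equality. All its variables vanish in every solution. We do not require the entries to be solved with respect to one another.

**Bases.** A *basis* on $L$ is a set $B$ of variables that form affine coordinates on $L$. Its members are *independent*, and the other variables are *dependent*. Every affine function $e$ on $L$ has a *row*
$$e=k+\sum_{b\in B}\kappa(e,b)\,b .$$
The row is *restricted* if no $x_j$ occurs in it. A *pivot* exchanges one member of $B$. We regard $B$ as a set of names. Whether it is a basis, and which terms occur in a row, then do not depend on the phases.

**Bounds.** Order the variables and the constant term by
$$x_d\succ\dots\succ x_1\succ 1\succ w_m\succ\dots\succ w_1,$$
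and assign them the values
$$M_d\gg\dots\gg M_1\gg 1\gg\epsilon_m\gg\dots\gg\epsilon_1>0 .$$
We call $M_j$ the *bound* of $x_j$ and $\epsilon_i$ the bound of $w_i$. We write $\epsilon_g$ for the bound of a slack $g$. At the *basic point* of $B$, every independent variable equals its bound.

Only finitely many rational combinations of these values will be compared. We separate the values so widely that each nonzero combination has the sign and order of magnitude of its leading term. In particular, a nonzero row has a nonzero value at the basic point, and no dependent variable equals its bound there.

The *top* of a polyhedron is its lexicographically largest point in the coordinates $x_1,\dots,x_d$. Let $c=\sum_j\delta^j x_j$. We take $\delta>0$ so small that, on each of the finitely many edge and column directions that can occur, $c$ has the sign of the first nonzero coordinate. For our polyhedra the top is then the unique maximizer of $c$.

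**Frames.** A *frame* $F=(L,E,S)$ consists of a flat $L$, a set $E$ of indices of *active* slacks, and a set $S$ of other slacks, called *frozen*. The phases of frozen slacks belong to the frame, and those of active slacks do not. We require that $S$ extends to a basis on $L$, and that no $a_i$ with $i\in E$ is a linear combination of $S$ on $L$. For $\sigma\in\{\pm1\}^E$ put
$$P(F,\sigma)=\{x\in L:\ x_j\le M_j\ \ (j\le d),\quad w_i\ge\epsilon_i\ \ (i\in E),\quad g=\epsilon_g\ \ (g\in S)\}.$$
Let $\Sigma(F)$ be the set of $\sigma$ for which this polyhedron is nonempty. When $S=\emptyset$ and $E$ indexes all nonvanishing expressions, $\Sigma(F)$ is the set of cells of $L$.

A *basis of $F$* consists of $S$ together with some active and unrestricted variables. It is *regular* if both of the following hold:

- The row of each dependent active slack $w_i$ has a term $\succ w_i$.
- The row of each dependent $x_l$ has no term $\succ x_l$.

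Regularity does not depend on the phases.

**Proposition 1.** *Each vertex of $P(F,\sigma)$ is the basic point of exactly one basis of $F$, formed by the variables that are at their bounds. For a regular basis $B$, each choice of phases for the active slacks in $B$ extends to exactly one $\sigma$ for which the basic point lies in $P(F,\sigma)$.*

*Proof.* At a vertex, extend $S$ to a basis using tight constraints. No dependent variable is at its bound, which proves the first claim. For a regular basis, a dependent $x_l$ has value far below $M_l$. A dependent active expression has $|a_i|>\epsilon_i$, so exactly one of its phases is feasible. ∎

We use Hoffman's bound [11]: the distance from a point to a nonempty polyhedron is at most its largest constraint violation times a constant that depends only on the coefficient matrix.

**Proposition 2.** *Let $P=P(F,\sigma)$ and $h=\pm a_i$. Let $P'$ be $P\cap\{h\ge\tau\}$ with $\tau\le1$, or $P\cap\{h=\tau\}$ with $|\tau|\le1$. If the top of $P'$ is a vertex of $P$, then its basis is regular.*

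*Proof.* Let $t$ be the top. The first regularity condition follows from $w_i\ge\epsilon_i$.

For the second, put $M_0=1$. We construct points $y^l\in P'$ of norm $O(M_l)$ that agree with $t$ in the first $l$ coordinates. The implied constants do not depend on the bounds. The origin violates each constraint of $P'$ by $O(1)$, so Hoffman's bound gives $y^0$. Given $y^{l-1}$, lexicographic maximality gives $y^{l-1}_l\le t_l\le M_l$, and hence $|t_l|=O(M_l)$. Applying Hoffman's bound to $y^{l-1}$ and $P'\cap\{x_1=t_1,\dots,x_l=t_l\}$ gives $y^l$.

A term $\succ x_l$ in the row of $x_l$ would make $|t_l|$ of order at least $M_{l+1}$, which is impossible. ∎

## 3 Online Processing with Tightened Bounds

**Configurations.** A configuration consists of a frame $F=(L,E,S)$, phases $\sigma\in\Sigma(F)$, the tableau of the top of $P(F,\sigma)$, and a zero-tableau $Z$. Initially $L=\mathbb R^d$, the basis is $\{x_1,\dots,x_d\}$, and the other components are empty. Between inputs $S$ is empty.

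The flat $L$ shrinks only by setting an independent slack to zero. We say that this slack is *retired*. Its column is kept, so that the entries written to $Z$ are identities on all of $\mathbb R^d$. Retired columns are otherwise ignored, and we omit them from rows.

**Walks.** Let $P=P(G,\sigma)$ for a frame $G$, and let $h=\pm w$ for a slack $w$ that is neither active nor frozen in $G$. A *walk* raises $h$ toward a target $\theta$, which is $0$ or the bound of $w$. It starts at a vertex with $h<\theta$ that maximizes $c+\lambda h$ over $P$ for some $\lambda$.

An unfrozen independent variable $b$ is *improving* if $h$ increases when $b$ leaves its bound, upward for a slack and downward for an $x_j$. If there is none, the walk *stops*. Otherwise it takes the improving $b$ with the least value of
$$\lambda_b=-\kappa(c,b)/\kappa(h,b)$$
and follows the edge on which $b$ moves. If a dependent active or unrestricted variable reaches its bound first, we exchange it with $b$ and continue. If $h$ reaches $\theta$ first, we exchange $w$ with $b$, and the walk *arrives*.

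This is the usual parametric rule. The current vertex stays optimal while $\lambda$ grows to the least $\lambda_b$, and at that value the whole edge is optimal. Thus each point $y$ on the walk is the top of $P\cap\{h=h(y)\}$. If the walk starts with $\lambda=0$, then $y$ is also the top of $P\cap\{h\ge h(y)\}$.

The *summit* of $h$ in $P$ is the top of the face on which $h$ is maximal. Every step increases $h$ strictly, so walks terminate. A walk stops exactly when $\max_P h<\theta$, and it then stops at the summit.

The numbers $M_j$, $\epsilon_i$ and $\delta$ are never stored. All choices are lexicographic comparisons of scaled rows or columns, so a step takes $O((m+d)d)$ rational operations.

**Inference Rules.** Consider input $m$, and suppose that $a_m$ does not vanish identically on $L$. For an inequality let $\theta=\epsilon_m$. For an equality let $\theta=0$, and choose the phase that makes $w_m$ negative at the current point. If $w_m<\theta$, the *first walk* raises $h=w_m$ in $P(F,\sigma)$, starting with $\lambda=0$. If it stops, the row is
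$$w_m=k-\sum_{b\in C}\mu_b\,b,\qquad k\le0,\quad \mu_b>0, \tag{1}$$
where $C$ is a set of active slacks. Indeed, the leading unrestricted variable, if there were one, would have a negative coefficient and would be improving.

While $S\ne\emptyset$, we *lower* the oldest frozen slack $g$, that is, the one of least index. Let $G=(L,E,S\setminus\{g\})$ and $h=-g$. The current point lies on an edge of $P(G,\sigma)$ that maximizes $c+\kappa(c,g)h$. We decrease $g$ along this edge. If $g$ reaches $0$, no pivot is needed. Otherwise an *opening pivot* exchanges $g$ with the first dependent variable to reach its bound, and a walk continues with target $0$.

The vertices of this walk have $0<g<\epsilon_g$. Hence the row of $g$ contains only slacks older than $g$, and these are all active. If the walk stops, the row is
$$g=\sum_{b\in C}\mu_b\,b,\qquad \mu_b>0. \tag{2}$$
Here $|C|\ge2$, since no active expression of $F$ is a multiple of $g$.

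We call (1) and (2) *certificates* of *size* $|C|$. The operation $\mathit{freeze}(G,C)$ freezes the slacks in $C$ with their current phases. It then *purges* every active slack that is a linear combination of frozen ones, by moving its row to $Z$. The rules are collected in Figure 1.

| Rule | Condition | Effect |
|---|---|---|
| **Trivial** | $a_m$ vanishes on $L$ | append its row to $Z$ |
| **AddIneq** | inequality; $w_m>\epsilon_m$ already, or the first walk arrives | add $m$ to $E$ |
| **AddEq** | equality; the first walk arrives | retire $w_m$ |
| **Conflict** | the first walk stops with $k<0$ | report $\bot$ and (1) |
| **Freeze** | the first walk stops with $k=0$ | append (1) to $Z$; pass to $\mathit{freeze}(F,C)$ |
| **Retire** | lowering $g$ reaches $0$ | remove $g$ from $S$ and retire it |
| **Refreeze** | lowering $g$ stops | append (2), solved for a member of $C$, to $Z$; pass to $\mathit{freeze}(G,C)$ |

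**Fig. 1.** The rules for one input. The last two are repeated until $S$ is empty.

**Correctness.**

**Theorem 1.** *The procedure terminates on each input and reports $\bot$ exactly when the inputs are unsatisfiable. Otherwise $L$ is their hull, and $Z$ is a zero-tableau containing every inequality slack that vanishes in all solutions. The current basis on $L$ depends only on the hull and the cell.*

*Proof.* The properties of walks, together with Lemma 3 below, show that every rule other than **Conflict** ends at the top of the new polyhedron. **Retire** and **Refreeze** decrease $|E|+|S|$, so processing terminates.

By induction, every solution lies in $L$ and makes the frozen slacks zero. Row (1) is contradictory if $k<0$, and it forces $C$ to zero if $k=0$. Row (2) forces $C$ to zero because $g$ is zero. When (2) is solved for a member of $C$, its only positive unretired term is $g$, which already occurs in $Z$. The right-hand sides of purged and trivial rows contain only frozen or retired variables. Thus $Z$ is a zero-tableau.

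When $S$ is empty, all processed expressions outside $E$ vanish on $L$, and the current point satisfies the active inequalities strictly. Hence $L$ is the hull and $\sigma$ is the cell. These two determine the polyhedron and its top. ∎

**Cost.** For the processing of one input, we use the following quantities.

- $p$ is the number of pivots in the first walk.
- $p_{\rm res}$ counts those made from a basis in which the row of $w_m$ is restricted.
- $p_Z$ is the number of pivots made while lowering frozen slacks.
- $r$ is the decrease in $\dim L$, that is, the number of new independent equalities.
- $s$ is the total size of the certificates. Their sets $C$ are disjoint, so $s$ counts distinct literals.

The total number of pivots is $p+p_Z$. If the earlier solution set is bounded, no $x_j$ is independent and $p=p_{\rm res}$.

**Theorem 2.** *Fix arbitrary expressions $a_1,\dots,a_m$, a flat $L$ of $a_1,\dots,a_{m-1}$, and a literal $a_m\ge0$, $-a_m\ge0$ or $a_m=0$. Process this literal from the configuration of a uniformly random cell of $L$. Then*
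$$\mathbf E\,p\le\dim L,\qquad \mathbf E\,p_Z\le3\,\mathbf E\,r,\qquad \mathbf E\,(p_{\rm res}+p_Z)\le2\,\mathbf E\,s .$$

*Proof.* Let $s_1$ be the size of certificate (1), or $0$ if there is none. Let $f$ be the number of **Refreeze** steps, and let $q$ be the sum of $|C|-1$ over them. Then $f\le q$ and $s=s_1+q+f$. After **Freeze** there are exactly $s_1+q$ **Retire** steps, so $q\le r$ in all cases. Propositions 3 and 4 below give
$$\mathbf E\,p\le\dim L,\qquad \mathbf E\,p_{\rm res}\le\mathbf E\,s_1,\qquad \mathbf E\,p_Z\le\mathbf E\,(f+2q).$$
Finally, $f+2q\le3r$ and $s_1+f+2q\le2s$. ∎

*Example 1.* The expressions $x_1+x_2$, $x_1-x_2$ and $x_1$ have six cells in the plane. Assert $-x_1\ge0$. In the three cells with $\sigma_3=+1$, the first walk stops with $w_4=-w_3$, and $w_3$ is lowered.

- In the cell $(+,-,+)$, it reaches zero without a pivot.
- In $(-,+,+)$, the opening pivot gives $w_3=(w_2-w_1)/2$, and one further pivot reaches zero.
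- In $(+,+,+)$, the opening pivot gives the certificate $w_3=(w_1+w_2)/2$. The zero-tableau becomes $w_4=-w_3,\ w_1=2w_3-w_2$.

The further pivot in the second cell and the certificate in the third occur at the same basis $\{w_1,w_2\}$. The analysis charges the former to the latter.

## 4 Counting the Pivots of a Walk

In this section the frame $G=(L,E,S)$ and the function $h$ are fixed, and $\sigma$ varies.

**Lemma 1.** *For a regular basis $B$ and $b\in B$, there is at most one $\sigma$ whose walk leaves $B$ by moving $b$.*

*Proof.* When the walk leaves $B$, the basic point maximizes $c'=c+\lambda_b h$. This function does not depend on the phases. For another independent variable $b'$, the coefficient $\kappa(c',b')$ is the value of $c$ on a nonzero combination of the columns of $b$ and $b'$. That combination is the column of $b'$ after exchanging $b$ for the slack of $h$, so the coefficient is nonzero by the choice of $\delta$.

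For active $b'$, optimality makes this coefficient negative, which fixes the phase of $b'$. If $b$ is a slack, its phase is fixed by $\kappa(h,b)>0$. Proposition 1 fixes the remaining phases. ∎

**Lemma 2.** *If $B$ is regular and the row of $h$ is restricted, then for some $\sigma\in\Sigma(G)$ the summit of $h$ in $P(G,\sigma)$ has basis $B$. In particular, $G$ has at most $|\Sigma(G)|$ regular bases.*

*Proof.* For each active $b\in B$, choose the phase that makes $\kappa(h,b)$ negative if this coefficient is nonzero. Otherwise choose the phase that makes $\kappa(c,b)$ negative. Extend these phases by Proposition 1. The basic point maximizes $h$, and on the maximal face the slacks occurring in the row of $h$ are at their bounds.

By regularity, the column of an independent $x_j$ is zero in the coordinates before $j$ and is $1$ in coordinate $j$. Hence $\kappa(c,x_j)>0$. Every move within the maximal face therefore decreases $c$, so the basic point is the summit.

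For the last claim, apply the same argument with $h=0$. Each regular basis is the basis of the top for some $\sigma$, and each $\sigma$ has only one such basis. ∎

The next lemma says that conditioning on a certificate leaves the remaining phases uniformly distributed.

**Lemma 3.** *Suppose that, for some $\sigma^0$, the row of $h$ at its summit is $h=-\sum_{b\in C}\mu_b b$, where all $b\in C$ are active and all $\mu_b>0$. Let $G'=\mathit{freeze}(G,C)$ have active set $E'$. Then $\sigma\mapsto\sigma|_{E'}$ is a bijection from the $\sigma\in\Sigma(G)$ having a summit with this row onto $\Sigma(G')$. Each such summit is the top of $P(G',\sigma|_{E'})$.*

*Proof.* Let $\sigma$ have this row at its summit. The expressions of $C$ are independent, so the negative coefficients determine their phases. The maximal face consists of the points with $b=\epsilon_b$ for all $b\in C$.

A purged expression has one fixed value wherever the variables of $S\cup C$ are at their bounds. At most one phase satisfies its bound, and the phase in $\sigma^0$ does. Thus $\sigma$ agrees with $\sigma^0$ outside $E'$, and the maximal face is $P(G',\sigma|_{E'})$.

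Conversely, extend $\sigma'\in\Sigma(G')$ to $\sigma$ using the phases of $\sigma^0$. Then $P(G',\sigma')$ is a nonempty face of $P(G,\sigma)$, and the identity for $h$ shows that it is the maximal face. At its top the members of $C$ are at their bounds, so they are independent by Proposition 1. The row of $h$ there is therefore the given one. ∎

## 5 Adding a Literal

**Proposition 3.** *In the setting of Theorem 2, $\mathbf E\,p\le\dim L$ and $\mathbf E\,p_{\rm res}\le\mathbf E\,s_1$.*

*Proof.* Let $N$ be the number of cells. Every basis from which the first walk pivots is regular, by Proposition 2.

Each pair $(B,b)$ accounts for at most one pivot in all cells together. For an inequality this is Lemma 1, since a walk never returns to a basis.

For an equality, the sign in $h=\pm a_m$ depends on the cell, but the pair $(B,b)$ determines it. To see this, note that the function $c'$ of Lemma 1 is the same for both signs, so the phases in $B\setminus\{b\}$ are fixed. The leading term of $h$ is negative because $h<0$. It is therefore not an improving slack. It is an $x_j$, the constant, or a slack whose phase is already fixed, and so it determines the sign of $h$.

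There are at most $N$ regular bases by Lemma 2, each with $\dim L$ members. This proves the first inequality.

For the second, take a pair $(B,h)$ such that some cell pivots from $B$ while raising $h$, and the row of $h$ is restricted. Let $C$ be the nonempty set of slacks in this row. At most $|C|$ pivots are made from $(B,h)$. The constant of the row is at most $0$, since $h$ is below its target.

By Lemma 2, some cell has its summit at $B$. In that cell $h<0$ on the whole polyhedron. Its first walk therefore raises this same $h$ and stops at $B$, with a certificate of size $|C|$. Distinct pairs $(B,h)$ give distinct cells, and summing proves the claim. ∎

## 6 Propagating Implicit Equalities

Let $F=(L,E,S)$ be a frame with $S\ne\emptyset$. Let $g$ be its oldest frozen slack, and put $G=(L,E,S\setminus\{g\})$. The walks that lower $g$ take place in the polyhedra of $G$, but only the phases in $\Sigma(F)$ are present to pay for them. The next lemma shows that these phases suffice. It depends on $g$ being the oldest frozen slack.

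**Lemma 4.** *If $P(G,\sigma)$ has a point with $0\le g\le\epsilon_g$, then $\sigma\in\Sigma(F)$.*

*Proof.* Otherwise no point has $g=\epsilon_g$. By convexity, the maximum of $g$ then lies in $[0,\epsilon_g)$. It is attained at a vertex, because the bounds on the $x_j$ make the polyhedron pointed.

The row of $g$ at that vertex is nonzero. Its value shows that it contains only slacks older than $g$, and these are active. By maximality their coefficients are negative. Hence $g<0$ at the vertex, a contradiction. ∎

A pivot made while lowering a frozen slack is a *search pivot* if it is not an opening pivot. Start the procedure at the top of $P(F,\sigma)$ and run it until $S$ is empty. Let $n(F,\sigma)$ be the number of search pivots, and let $q(F,\sigma)$ be the sum of $|C|-1$ over the **Refreeze** steps.

**Lemma 5.** *For every frame $F$,*
$$\sum_{\sigma\in\Sigma(F)}n(F,\sigma)\ \le\sum_{\sigma\in\Sigma(F)}q(F,\sigma).$$

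*Proof.* We use induction on $|E|+|S|$. Both sides vanish when $S$ is empty.

First consider the search pivots made while lowering $g$. Let $B$ be a basis from which one is made. It is a regular basis of $G$ by Proposition 2. The row of $g$ consists of a set $C$ of active slacks older than $g$, and this property does not depend on the phases.

Whenever a walk visits $B$, we have $g>0$, so the leading member of $C$ has a positive coefficient in $g$ and is not improving. By Lemma 1, at most $|C|-1$ search pivots are made from $B$ under all phases together.

By Lemma 2, $B$ is the basis of the summit of $-g$ for some $\sigma\in\Sigma(G)$. At that summit
$$g=\sum_{b\in C}\mu_b\epsilon_b\in(0,\epsilon_g).$$
Lemma 4 gives $\sigma\in\Sigma(F)$. For this $\sigma$, lowering $g$ stops at $B$ and contributes $|C|-1$ to $q$. Distinct bases give distinct $\sigma$. The inequality therefore holds for the contributions of this first step.

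For the remaining steps, partition $\Sigma(F)$ by the outcome of the first.

The phases that lead to **Retire** are those for which $P(G,\sigma)$ meets $\{g=0\}$. By Lemma 4 they form the whole of $\Sigma(F_0)$, where
$$F_0=(L\cap\{g=0\},\ E,\ S\setminus\{g\}).$$

Next fix a certificate (2) that occurs. Every $\sigma\in\Sigma(G)$ with this row at the summit of $-g$ has $\min g\in(0,\epsilon_g)$. It belongs to $\Sigma(F)$ by Lemma 4, and lowering $g$ produces this certificate. By Lemma 3, these phases correspond bijectively to $\Sigma(\mathit{freeze}(G,C))$.

Each class of the partition thus continues as a complete set $\Sigma(F')$, for a frame $F'$ with fewer active and frozen slacks in total. Apply the induction hypothesis to each class and add. ∎

**Proposition 4.** *In the setting of Theorem 2, $\mathbf E\,p_Z\le\mathbf E\,(f+2q)$.*

*Proof.* Group the cells that lead to **Freeze** by the function $h$ and the certificate (1). Any cell with that row at the summit of $h$ has $h<0$ throughout its polyhedron, so it belongs to the group. By Lemma 3, each group corresponds bijectively to a complete set $\Sigma(F')$. Lemma 5 then gives $\mathbf E\,n\le\mathbf E\,q$, where $n$ counts the search pivots.

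After an opening pivot, the walk either stops at once or makes a search pivot. There are thus at most $f+n$ opening pivots, and $p_Z\le f+2n$. ∎

## 7 Random Phases and Backtracking Search

A disequality $a\ne0$ is set aside, as in [13], and gives a contradiction when $a$ vanishes on $L$. This test needs no pivots. It is complete because a nonempty convex set covered by finitely many hyperplanes lies in one of them. A strict inequality $a>0$ is processed as $a\ge0$ together with $a\ne0$.

**Theorem 3.** *Fix $a_1,\dots,a_m$ in this order. Independently for each $i$, draw a relation between $a_i$ and $0$ from $\{<,\le,=,\ne,\ge,>\}$, subject only to*
$$\Pr(<)+\Pr(\le)=\Pr(>)+\Pr(\ge).$$
*The bounds of Theorem 2, with $d$ in place of $\dim L$, hold for each input conditioned on the earlier inputs being satisfiable. Without conditioning, a run that ends at the first contradiction spends at most $3d$ expected pivots on lowering frozen slacks, whatever the value of $m$.*

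*Proof.* Consider one input. Condition on the earlier positions that carry a disequality, and remove those positions. Condition also on the hull $L$ of the remaining earlier literals, with strict ones weakened, and on the literals whose expressions vanish on $L$. These data determine whether the original earlier input is satisfiable.

The weakened vanishing literals by themselves have solution set exactly $L$. Indeed, their solution set is convex and contains $L$. It also coincides with $L$ near a relative interior point of the full solution set, where the other inequalities are strict.

The remaining literals are inequalities, and they are compatible with the conditioning exactly when their phases form a cell of $L$. By the assumption on the probabilities, all cells are equally likely. The next literal is independent of them, so Theorem 2 applies.

For the last claim, sum the bound on $p_Z$ over the inputs, weighting each by the probability that it is reached. The values of $r$ along any run add up to at most $d$. ∎

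**Corollary 1.** *Consider the exhaustive search that branches on $a_i\ge0$ and $a_i<0$ for $i=1,\dots,m$ in a fixed order, prunes unsatisfiable nodes, and restores saved configurations when it backtracks. For every list of expressions, it makes at most $4d$ times as many pivots as assertions.*

*Proof.* Take $\Pr(\ge)=\Pr(<)=1/2$. Conditioning on satisfiability gives the uniform distribution on the surviving nodes of a level. The assertions made at that level cost on average at most $d+3\,\mathbf E\,r\le4d$ pivots. Sum over the levels. ∎

## 8 A Lower Bound

Call an online procedure *tableau-based* if it satisfies three conditions:

- It introduces one dependent slack for each inequality.
- It changes its $d$ independent variables only by pivots. Solving for an unrestricted variable counts as a pivot.
- When the earlier input has no implicit equalities, it reports a conflict only from a row equating a slack to a negative constant minus a nonnegative combination of slacks.

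**Theorem 4.** *For all $d,K\ge1$ there are a list of expressions and two further literals with the following property. Every tableau-based online procedure spends, on one of the two literals, at least*
$$\frac d2\left(\frac K{K+2}\right)^d$$
*pivots on average over the cells of $\mathbb R^d$.*

*Proof.* Take the expressions $x_j-k$ for $1\le j\le d$ and integers $0\le k\le K$. They have $(K+2)^d$ cells, of which $K^d$ are bounded. In a bounded cell, each of the literals
$$\textstyle\sum_j x_j-dK-1\ge0\qquad\text{and}\qquad-\sum_j x_j-1\ge0$$
causes a conflict.

A conflict row for the first must contain the new slack. To cancel the $x_j$, it must also contain the slack of an upper bound on each of them. A row has at most $d+1$ variables, so all $d$ independent variables are among these. If $u$ upper-bound slacks are independent before the literal is seen, at least $d-u$ pivots are needed.

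Likewise, if $\ell$ lower-bound slacks are independent, the second literal needs at least $d-\ell$ pivots. Since $u+\ell\le d$, the two costs add up to at least $d$. Average over the cells. ∎

Letting $K$ grow shows that the term $d$ in our bound is optimal within a factor of two for such procedures.

## 9 Conclusions

The average-case argument for the simplex method extends to the degenerate inputs that make equality propagation necessary. With the newest literal tightened most and the oldest frozen slack lowered first, every outcome of an assertion leaves a uniform distribution on the remaining phases. Propagation then costs on average at most three pivots per independent equality, and it yields a zero-tableau.

The analysis needs the expressions and their order to be fixed before the phases are chosen. It does not cover a search that selects its next expression adaptively or prunes nodes with propositional clauses. It remains open for which such searches the sizes of the certificates still bound the number of pivots.
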